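\documentclass{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[authoryear]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\DKL}{D_{KL}}
\newcommand{\LL}{\mathscr L}
\newcommand{\Oi}{\mathcal O_\infty}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathcal H}

\title{Sharp bias and finite-sample convergence of diffusion map particle systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The diffusion map particle system (DMPS) of Li and Marzouk generates samples by running Laplacian-adjusted Wasserstein gradient descent with a kernel learned from data. Its existing guarantee is a population-level bound on the Kullback--Leibler (KL) divergence, with an error floor $\mathcal O(\epsilon)$ in the bandwidth $\epsilon$. For smooth positive targets on closed manifolds, we show that the floor equals $c_\pi\epsilon^2+\mathcal O(\epsilon^3)$, with an explicit constant, and that centering the kernel removes it. Smooth positive initial densities double the exponential rate. We also prove a KL bound with finitely many training samples, finitely many particles, and discrete time, for a ridge-regularized update that moves along the manifold. With centering and $N$ training samples, the error is $\mathcal O(N^{-1+\eta})$ for every $\eta>0$.
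\end{abstract}

\maketitle

\section{Introduction}

A generative model turns finitely many samples from an unknown distribution $\pi$ into new ones. Kernel-based particle methods do this without training a network. They build an interaction from the data and let a cloud of particles relax under it. A full analysis must account for four sources of error: the bandwidth, the training set, the number of particles, and the time step.

Laplacian-adjusted Wasserstein gradient descent (LAWGD) \citep{Chewi} uses the inverse of the Langevin generator as the interaction. It converges at an exponential rate that does not depend on the target. \citet{LM} estimate this inverse by diffusion maps \citep{CL} with bandwidth $\epsilon$, and call the resulting method a diffusion map particle system (DMPS). Their main result, Theorem 6.1, states that the population flow on a compact manifold satisfies
\begin{equation}\label{old}
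\DKL(\mu_t\|\pi)\le\bigl(\DKL(\mu_0\|\pi)+\mathcal O(\epsilon)\bigr)e^{-t}+\mathcal O(\epsilon),
\end{equation}
provided its density stays twice differentiable. The argument uses a pointwise consistency estimate as if it were an operator bound, although its constant depends on derivatives of the unknown solution. Finite samples and discrete time are left open. The later analysis of learned LAWGD kernels by \citet{Xu} assumes the necessary approximation bounds along the trajectory.

In this paper, we prove the operator estimates that DMPS requires and use them to strengthen \eqref{old} in three ways.

First, we find the exact bias. The flow converges to a measure $\pi_\epsilon$ with
\[
\DKL(\pi_\epsilon\|\pi)=\frac{\epsilon^2}{512}\operatorname{Var}_\pi\bigl(2\Delta V-3|\nabla V|^2\bigr)+\mathcal O(\epsilon^3),\qquad \pi\propto e^{-V}.
\]
Subtracting the mean of the kernel makes the limit exactly $\pi$ at fixed bandwidth. Both statements hold for weak solutions, which exist for every bounded initial density.

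Second, for smooth positive initial densities we obtain twice the exponential rate, up to $\mathcal O(\epsilon)$, with a prefactor independent of $\epsilon$.

Finally, we control all four errors for a deterministic particle algorithm. We bound the KL divergence of the joint law of the particles, without smoothing the output. For the centered algorithm the rate in the training sample size is nearly parametric. This last result needs two changes to the update of \citet{LM}: a ridge in the out-of-sample extension, and steps taken along the manifold.

\section{Notation and preliminaries}

Let $\mathcal D\subset\mathbb R^d$ be a smooth, compact, connected submanifold of dimension $m\ge1$ without boundary. The target $\pi$ has density $p\propto e^{-V}$ with respect to volume, where $V\in C^\infty(\mathcal D)$. All derivatives are Riemannian. Set
\[
\dive_\pi X=p^{-1}\dive(pX),\qquad \LL=-\dive_\pi\nabla,\qquad \Lambda=I+\LL .
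\]
The operator $\LL^{-1}$ is the inverse on mean-zero functions and is zero on constants. We identify a function $f$ with the measure $f\pi$, so densities are taken relative to $\pi$ unless stated otherwise. A kernel $A$ acts on a measure by $A\nu=\int A(\cdot,y)\,d\nu(y)$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and pairing of $L^2(\pi)$, and $f_\pm=\max(\pm f,0)$. Unless stated otherwise, the constants $c,C>0$ do not depend on the bandwidth, sample size, particle number, step size, or time.

We use ordinary and rescaled Sobolev norms,
\[
\|f\|_{H^\sigma}=\|\Lambda^{\sigma/2}f\|,\qquad \|f\|_{(\sigma)}=\|(I+\epsilon\LL)^{\sigma/2}f\|,\qquad 0<\epsilon\le1 .
\]
The operator norm from $\|\cdot\|_{(\sigma)}$ to $\|\cdot\|_{(\sigma')}$ is $\|\cdot\|_{\sigma\to\sigma'}$. A family of functions is $\Oi(\epsilon^j)$ if each of its $H^k$ norms is $\mathcal O(\epsilon^j)$. A family of operators $A$ is $\Oi(\epsilon^j)$ if, for each $k$, there are $k'$ and $C$ with $\|Af\|_{H^k}\le C\epsilon^j\|f\|_{H^{k'}}$.

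Fix an integer $s>m/2$ and put $B=\epsilon^{-m/2}$. Elliptic regularity and interpolation give $\|f\|_{(s)}^2\asymp\sum_{a\le s}\epsilon^a\|\nabla^af\|^2$. Cover $\mathcal D$ by geodesic balls $\mathcal B_j$ of radius $\sqrt\epsilon$ with bounded overlap, and define
\[
[f]_j^2=B\sum_{a\le s}\epsilon^a\int_{\mathcal B_j}|\nabla^af|^2\,d\pi .
\]
For small $\epsilon$, rescaling to the unit ball shows that
\begin{equation}\label{local}
\sup_{\mathcal B_j}|f|\le C[f]_j,\qquad [fg]_j\le C[f]_j[g]_j,\qquad \sum_j[f]_j^2\asymp B\|f\|_{(s)}^2 .
\end{equation}
In particular,
\begin{equation}\label{sob}
\|\nabla^af\|_\infty^2\le C_aB\|\Lambda^{a/2}f\|_{(s)}^2,\qquad \|\delta_x\|_{(-s)}^2\le CB,\qquad \|\delta_x\|_{H^{-s}}\le C .
\end{equation}
Splitting the spectrum of $\LL$ at a large fixed level gives, for $\sigma\le0$ and $\eta>0$,
\begin{equation}\label{interp}
\|\nu\|_{(\sigma)}\|\Lambda^{-1/2}\nu\|_{(\sigma)}\le\eta\|\nu\|_{(\sigma)}^2+C_\eta\|\nu\|_{H^{-s}}^2 .
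\end{equation}

For probability densities $\rho$ and $r>0$, the divergence $\HH=\DKL(\rho\|r)$ satisfies
\begin{equation}\label{ent}
\|\rho-r\|_{L^1}^2\le2\HH,\qquad \int\frac{(\rho-r)_-^2}{r}\,d\pi\le2\HH,\qquad e^{\HH}-1\le\chi^2(\rho\|r).
\end{equation}
These follow from Pinsker's inequality, Taylor's theorem, and Jensen's inequality. The Donsker--Varadhan inequality with test function $\log(r/r')$ gives
\begin{equation}\label{triangle}
\DKL(\rho\|r')\le2\DKL(\rho\|r)+\log\bigl(1+\chi^2(r\|r')\bigr).
\end{equation}
The last term is additive over product measures.

\section{A review of LAWGD}

We write the exact LAWGD flow as
\begin{equation}\label{exact}
\partial_t\bar\rho=\dive_\pi(\bar\rho\nabla\bar U),\qquad \bar U=2\LL^{-1}\bar\rho .
\end{equation}
The factor $2$ appears because the diffusion map operator of \citet{LM} approximates $\LL/2$, although they identify its limit with $\LL$. Thus $e^{-t}$ in \eqref{old} should be compared with $e^{-2t}$ here. We claim no gain from this change of time unit.

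Along \eqref{exact}, the derivative of $\DKL(\bar\rho\|1)$ is $-2\chi^2(\bar\rho\|1)$, which gives decay at rate $2$ \citep{Chewi}. We will also need decay of all derivatives.

\begin{lemma}\label{lem:exact}
For a smooth positive probability density $\rho_0$, equation \eqref{exact} has a global smooth solution with $\bar\rho_0=\rho_0$. It satisfies $\min\rho_0\le\bar\rho_t\le\max\rho_0$. The function $\bar\rho_t-1$ and each of its space-time derivatives are $\mathcal O(e^{-2t})$, uniformly on $\mathcal D$.
\end{lemma}

The proof, in Appendix~\ref{app:reg}, follows a method familiar from Coulomb flows.

\section{Diffusion map and kernel estimates}

\subsection{Kernel approximation of the generator}

Let $k_\epsilon(x,y)=c_\epsilon e^{-|x-y|^2/(2\epsilon)}$, where $c_\epsilon$ normalizes the Gaussian on $\mathbb R^m$. This constant cancels in $Q$ below. The construction of \citet{LM} is
\begin{equation}\label{kernel}
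\begin{aligned}
q(x)&=\int k_\epsilon(x,y)\,d\pi(y),& Q(x,y)&=\frac{k_\epsilon(x,y)}{\sqrt{q(x)q(y)}},\\
b(x)&=\int Q(x,y)\,d\pi(y),& P(x,y)&=\frac{Q(x,y)}2\Bigl(\frac1{b(x)}+\frac1{b(y)}\Bigr).
\end{aligned}
\end{equation}
Let $T$ be the self-adjoint operator with kernel $P$, and let $L=(I-T)/\epsilon$. Since $L$ is bounded, it cannot be close to $\LL/2$ in operator norm. We therefore compare $T$ with the heat operator $S=e^{-\epsilon\LL/2}$.

\begin{proposition}\label{prop:heat}
We have $L=\frac12\LL+\Oi(\epsilon)$. For all real $\sigma,\sigma'$,
\[
\|T-S\|_{\sigma\to\sigma'}\le C\epsilon,\qquad \|(T-S)\Lambda^{-1}\|_{\sigma\to\sigma'}\le C\epsilon^2 .
\]
\end{proposition}

The second estimate costs only two derivatives, which inversion of the generator recovers.

\subsection{Spectral approximation of the inverse}

Let $\phi$ be the top eigenfunction of $T$, normalized by $\int\phi\,d\pi=1$, and set $\pi_\epsilon=\phi\pi$. The DMPS operator $G$ equals $L^{-1}$ on $\phi^\perp$ and satisfies $G\phi=0$. The averaging in \eqref{kernel} does not preserve the Markov property, so $\phi$ need not be constant. This causes the bias.

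For the particle algorithm we also fix $\alpha\in(0,1]$ and set
\[
F(\lambda)=\frac1{\alpha+(1-\alpha)\lambda^2},\qquad K=GF(T)T^2 .
\]
Define $L^\circ,G^\circ,K^\circ$ in the same way, with $S$ in place of $T$.

\begin{proposition}\label{prop:inverse}
For sufficiently small $\epsilon$, the top eigenvalue of $T$ is simple, the rest of its spectrum lies below $1-c\epsilon$, and the following hold.
\begin{enumerate}
\item[(i)] $\|\Lambda(G-G^\circ)\|_{\sigma\to\sigma'}+\|\Lambda(K-K^\circ)\|_{\sigma\to\sigma'}\le C\epsilon$ for all real $\sigma,\sigma'$.
\item[(ii)] Both $G$ and $K$ equal $2\LL^{-1}+\Oi(\epsilon)$, and $\phi=1+\Oi(\epsilon)$.
\item[(iii)] $\DKL(\pi_\epsilon\|\pi)=c_\pi\epsilon^2+\mathcal O(\epsilon^3)$, where
\[
c_\pi=\tfrac1{512}\operatorname{Var}_\pi\bigl(2\Delta V-3|\nabla V|^2\bigr).
\]
The constant $c_\pi$ vanishes if and only if $\pi$ is uniform.
\end{enumerate}
\end{proposition}

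Both propositions are proved in Appendix~\ref{app:spec}.

\begin{corollary}\label{cor:coercive}
Every mean-zero $\nu\in H^1$ satisfies
\begin{align*}
\langle\nabla\nu,\nabla G\nu\rangle&\ge(2-C\epsilon)\|\nu\|^2+\tfrac\epsilon2\|\nabla\nu\|^2,\\
\|\nabla G\nu\|&\le C\bigl(\|\nu\|_{H^{-1}}+\epsilon\|\nabla\nu\|\bigr).
\end{align*}
\end{corollary}

\begin{proof}
On an eigenspace of $\LL$ with eigenvalue $\ell>0$, the operator $\LL G^\circ$ acts by the middle term of
\begin{equation}\label{multiplier}
2+\frac{\epsilon\ell}2\le\frac{\epsilon\ell}{1-e^{-\epsilon\ell/2}}\le2+\epsilon\ell .
\end{equation}
Combine this with Proposition~\ref{prop:inverse}(i) for $\sigma=\sigma'=0$ and the Poincar\'e inequality.
\end{proof}

\section{The generative model}

\subsection{The population flow}

Let $\beta\in\{0,1\}$. We move $\mu_t=\rho_t\pi$ with velocity $-\nabla G(\mu_t-\beta\pi)$. The \emph{original} flow, $\beta=0$, is the one in \eqref{old}. We call $\beta=1$ the \emph{centered} flow. Put $\phi_\star=\phi$ if $\beta=0$ and $\phi_\star=1$ if $\beta=1$, and let $\pi_\star=\phi_\star\pi$. Since $G\phi=0$, both flows read
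\begin{equation}\label{flow}
\partial_t\rho=\dive_\pi\bigl(\rho\nabla G(\rho-\phi_\star)\bigr).
\end{equation}
A \emph{solution} is a weakly continuous curve of probability densities that lies in $L^\infty_tL^\infty_x\cap L^2_tH^1_x$ on bounded time intervals and satisfies \eqref{flow} in distributions. Classical solutions are included.

To compare the dynamics with \eqref{exact}, we correct $\bar\rho$ to arbitrary order in $\epsilon$. The next lemma is proved in Appendix~\ref{app:reg}.

\begin{lemma}\label{lem:corrector}
Let $\rho_0$ be a smooth positive probability density, $A\in\{G,K\}$, and $J\ge1$ an integer. For small $\epsilon$ there are smooth probability densities $r_t=\phi_\star+f_t$, $0\le t\le1/\epsilon$, with $r_0=\rho_0$ and $c\le r_t\le C$. The function $f$ and each of its space-time derivatives are $\mathcal O(e^{-2t})$, uniformly in $\epsilon$. The residual $\mathcal R=\partial_tr-\dive_\pi(r\nabla Af)$ satisfies
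\[
\|\mathcal R_t\|_{C^s}\le C\epsilon^Je^{-t}.
\]
\end{lemma}

In particular, $\|\nabla\log r_t\|_{C^s}\le C\theta_t$, where $\theta_t=\epsilon+e^{-2t}$.

\subsection{The particle algorithm}

Let $z^1,\dots,z^N$ be independent samples from $\pi$, with $N\ge2$ and empirical measure $\pi_N$. Replacing $\pi$ by $\pi_N$ in \eqref{kernel} defines $\hat q,\hat Q,\hat b,\hat P$. Let $\hat\lambda_0\ge\dots\ge\hat\lambda_{N-1}$ be the eigenvalues of the matrix $(\hat P(z^i,z^j)/N)_{ij}$, with eigenvectors $e_i$ orthonormal in $L^2(\pi_N)$. Define
\begin{equation}\label{Khat}
\psi_i=\hat P(e_i\pi_N),\qquad \hat K(x,y)=\sum_{i=1}^{N-1}\frac{\epsilon F(\hat\lambda_i)}{1-\hat\lambda_i}\,\psi_i(x)\psi_i(y).
\end{equation}
Setting $\alpha=0$ would give the kernel of \citet{LM}, up to a normalizing factor that can be absorbed in the step size. A positive $\alpha$ regularizes their factor $\hat\lambda_i^{-2}$.

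Draw $x_0^1,\dots,x_0^M$ independently from $\rho_0\pi$, independently of the data. The uniform distribution on $\mathcal D$ is an admissible choice. With step size $h$, iterate
\begin{equation}\label{update}
x_{n+1}^i=\exp_{x_n^i}\Bigl(-\frac hM\sum_{j=1}^M\nabla_1\hat K(x_n^i,x_n^j)+\frac{\beta h}N\sum_{j=1}^N\nabla_1\hat K(x_n^i,z^j)\Bigr),
\end{equation}
where $\nabla_1$ acts on the first argument. The update uses the data and the geometry of $\mathcal D$, but not $V$. The sampling error is governed by
\[
\delta=\Bigl(\frac{\log N}{N\epsilon^{m/2+2}}\Bigr)^{1/2}.
\]

\begin{proposition}\label{prop:sample}
If $\epsilon,\delta\le c$, then with probability at least $1-1/N$ we have $\hat\lambda_1<1$ and
\[
\|\pi_N-\pi\|_{(-s)}\le C\epsilon\delta,\qquad \|\Lambda(\hat K-K)\|_{-s\to s}\le C\delta .
\]
\end{proposition}

The proof is in Appendix~\ref{app:sample}.

\section{Convergence analysis}

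\subsection{Population level}

\begin{theorem}\label{thm:pop}
There are $\epsilon_0,C>0$, depending only on $\mathcal D$ and $V$, with the following property. Let $\epsilon\le\epsilon_0$ and $\kappa=2-C\epsilon$. For every bounded initial probability density, \eqref{flow} has a global solution. Every solution satisfies the following.
\begin{enumerate}
\item[(a)] For $t>0$,
\[
\DKL(\mu_t\|\pi_\star)\le\min\Bigl\{e^{-\kappa t}\DKL(\mu_0\|\pi_\star),\ \frac1{e^{\kappa t}-1}\Bigr\}.
\]
In particular, the centered flow converges to $\pi$.
\item[(b)] For the original flow,
\begin{align*}
\DKL(\mu_t\|\pi)&\le\Bigl(e^{-t}\sqrt{\DKL(\mu_0\|\pi)}+C\epsilon\Bigr)^2,\\
\lim_{t\to\infty}\DKL(\mu_t\|\pi)&=c_\pi\epsilon^2+\mathcal O(\epsilon^3).
\end{align*}
\item[(c)] If $\rho_0$ is smooth and positive, there are $\epsilon_1,C_1>0$, depending also on $\rho_0$, such that for $\epsilon\le\epsilon_1$ and all $t\ge0$,
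\[
\DKL(\mu_t\|\pi_\star)\le C_1e^{-2\kappa t}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Existence is shown in Appendix~\ref{app:reg}.

\emph{Entropy identity.} Let $r=\phi_\star+f$ be a smooth curve of positive probability densities. Put $\mathcal R=\partial_tr-\dive_\pi(r\nabla Gf)$ and $\nu=\rho-r$. We claim that $\DKL(\rho\|r)$ is locally absolutely continuous in time, with
\begin{equation}\label{identity}
\frac d{dt}\DKL(\rho\|r)=-\langle\nabla\nu,\nabla G\nu\rangle+\langle\nu\nabla\log r,\nabla G\nu\rangle-\langle\nu,\mathcal R/r\rangle .
\end{equation}
Write $w=\rho/r$ and $U=G\nu+Gf$. Since $\partial_t\rho\in L^2_tH^{-1}_x$, the chain rule applies to $\int r(w+\tau)\log(w+\tau)\,d\pi$ for $\tau>0$. Its derivative is
\[
-\int\frac{rw}{w+\tau}\nabla w\cdot\nabla U\,d\pi+\int\bigl(\tau\log(w+\tau)-w\bigr)\partial_tr\,d\pi .
\]
Integrate in time and let $\tau\to0$, using $\nabla w=0$ almost everywhere on $\{w=0\}$. Then \eqref{identity} follows from $r\nabla w=\nabla\nu-\nu\nabla\log r$ and $\int\mathcal R\,d\pi=0$.

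\emph{Part (a).} Take $r=\phi_\star$ and $y(t)=\DKL(\mu_t\|\pi_\star)$. Then $\mathcal R=0$ and $\|\nabla\log r\|_\infty\le C\epsilon$. Corollary~\ref{cor:coercive} and Young's inequality give
\begin{equation}\label{diss}
y'\le-\kappa\chi^2(\mu_t\|\pi_\star)-\tfrac\epsilon4\|\nabla\nu\|^2\le-\kappa(e^y-1).
\end{equation}
We choose $\epsilon_0$ so that $\kappa\ge1$. Thus $y'\le-\kappa y$ and $(1-e^{-y})'\le-\kappa(1-e^{-y})$. The second inequality gives $y\le-\log(1-e^{-\kappa t})\le(e^{\kappa t}-1)^{-1}$.

\emph{Part (b).} The function $y$ is nonincreasing. While it is positive, \eqref{diss} and $e^y-1\ge y+y^2/2$ give
\[
(\sqrt y)'\le-\sqrt y+C\epsilon\sqrt y-\tfrac14y^{3/2}\le-\sqrt y+C\epsilon^{3/2}.
\]
Hence $\sqrt{y(t)}\le e^{-t}\sqrt{y(0)}+C\epsilon^{3/2}$. For any $\mu$ of finite entropy,
\[
\DKL(\mu\|\pi)=\DKL(\mu\|\pi_\epsilon)+\int\log\phi\,d(\mu-\pi_\epsilon)+\DKL(\pi_\epsilon\|\pi).
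\]
By Pinsker's inequality, the middle term has absolute value at most $C\epsilon\sqrt{\DKL(\mu\|\pi_\epsilon)}$. It follows that
\[
\bigl|\sqrt{\DKL(\mu\|\pi)}-\sqrt{\DKL(\mu\|\pi_\epsilon)}\bigr|\le C\epsilon .
\]
Applying this at times $0$ and $t$ proves the bound. The same identity, part (a), and Proposition~\ref{prop:inverse}(iii) give the limit.

\emph{Part (c).} Take $r$ from Lemma~\ref{lem:corrector} with $A=G$ and $J=m+2$, and let $\HH=\DKL(\rho\|r)$. By \eqref{identity},
\[
\HH'\le-\|\nu\|^2-\tfrac\epsilon2\|\nabla\nu\|^2+C\theta_t\|\nu\|\bigl(\|\nu\|_{H^{-1}}+\epsilon\|\nabla\nu\|\bigr)+C\epsilon^Je^{-t}\|\nu\| .
\]
Use Young's inequality, \eqref{interp} with $\sigma=0$, and $\|\nu\|_{H^{-s}}^2\le C\|\nu\|_{L^1}^2\le C\HH$. This gives $\HH'\le C\theta_t\HH+C\epsilon^{2J}e^{-2t}$. Since $\HH(0)=0$ and $\int_0^{1/\epsilon}\theta_t\,dt\le2$, we get $\HH\le C\epsilon^{2J}$. By \eqref{triangle},
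\[
y(t)\le C(\epsilon^{2J}+e^{-4t}),\qquad t\le1/\epsilon .
\]
This proves (c) up to time $t_1=\frac J2\log(1/\epsilon)$. It also gives $y\le C\epsilon^{2J}$ from $t_1$ onward.

For $t\ge t_1$, return to $\nu=\rho-\phi_\star$ and put $u=\nu/\phi_\star\ge-1$. We have
\[
2\bigl((1+u)\log(1+u)-u\bigr)\le u^2+u_-^3 .
\]
For $u\ge0$ this is Taylor's theorem. For $u=-x<0$, the left side is $2\sum_{k\ge2}x^k/(k(k-1))\le x^2+x^3$. H\"older's inequality, the embedding $H^1\subset L^{2J/(J-1)}$, the bound $u_-\le1$, and \eqref{ent} now yield
\[
2y-\chi^2(\mu_t\|\pi_\star)\le C\|\nu\|_{L^{2J/(J-1)}}^2\|u_-\|_{L^J}\le Cy^{1/J}\|\nabla\nu\|^2\le C\epsilon^2\|\nabla\nu\|^2 .
\]
For small $\epsilon$, the gradient term in \eqref{diss} absorbs this error. Thus $y'\le-2\kappa y$ for $t\ge t_1$.
\end{proof}

By part (b), the order $\epsilon^2$ cannot be improved for any nonuniform target.

\subsection{Finite samples, finite particles, and discrete time}

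The kernel $\hat K$ has finite rank, so it dissipates only a smoothed error. The next lemma shows that entropy controls the rest. It uses the conditional approximation of \citet{Wang}. The additional observation is that entropy bounds the negative part of the error, while smoothing cannot cancel the positive part.

\begin{lemma}\label{lem:positive}
Let $r\le C$ be a positive probability density. Let $(x^1,\dots,x^M)$ have law $\mathbb P$, and put
\[
\HH=\frac1M\DKL\bigl(\mathbb P\|(r\pi)^{\otimes M}\bigr),\qquad \nu=\frac1M\sum_i\delta_{x^i}-r\pi .
\]
For small $\epsilon$,
\[
\E\|\nu\|_{H^{-s}}^2\le C\Bigl(\HH+\frac1M\Bigr),\qquad \E\|\nu\|_{(-s)}^2\le C\Bigl(\E\|S\nu\|^2+\HH+\frac BM\Bigr).
\]
\end{lemma}

\begin{proof}
Assume $\HH<\infty$. Let $\rho^i$ be the conditional density of $x^i$ given $x^1,\dots,x^{i-1}$. Write $\nu=g+\zeta$, where
\[
g=\frac1M\sum_i\rho^i-r,\qquad \zeta=\frac1M\sum_i(\delta_{x^i}-\rho^i\pi).
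\]
The chain rule and convexity of entropy give $\E\DKL(r+g\|r)\le\HH$. By \eqref{ent},
\[
\E\|g\|_{L^1}^2+\E\|g_-\|^2\le C\HH .
\]
The summands of $\zeta$ are martingale differences. Hence \eqref{sob} gives $\E\|\zeta\|_{H^{-s}}^2\le C/M$ and $\E\|\zeta\|_{(-s)}^2\le CB/M$. The first claim follows.

The heat kernel is nonnegative, and it is at least $cB$ on $\mathcal B_j\times\mathcal B_j$ (Appendix~\ref{app:spec}). For $u\ge0$, duality and \eqref{local} therefore give
\[
\|u\|_{(-s)}^2\le CB\sum_j\Bigl(\int_{\mathcal B_j}u\,d\pi\Bigr)^2\le C\|Su\|^2 .
\]
Apply this to $g_+=g+g_-$. Since $\|S\|_{-s\to0}\le C$,
\[
\|g\|_{(-s)}\le C\bigl(\|Sg\|+\|g_-\|\bigr)\le C\bigl(\|S\nu\|+\|\zeta\|_{(-s)}+\|g_-\|\bigr).
\]
Squaring and taking expectations proves the second claim.
\end{proof}

\begin{theorem}\label{thm:particle}
Fix a smooth positive probability density $\rho_0$, a number $\alpha\in(0,1]$, and an integer $J\ge1$. There are $c,C>0$, depending only on these and on $\mathcal D,V$, with the following property. Let $\mathbb P_n$ be the joint law of the particles \eqref{update} given the training data. If $\epsilon,\delta\le c$, then with probability at least $1-1/N$ over the data,
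\begin{equation}\label{main}
\frac1M\DKL(\mathbb P_n\|\pi_\star^{\otimes M})\le C\Bigl(e^{-4t}+\epsilon^{2J}+\frac{(1+t)^2\log N}{N\epsilon^{m/2+2}}+\frac t{M\epsilon^{m/2}}+\frac{th}{\epsilon^m}\Bigr)
\end{equation}
for all $M\ge1$, $0<h\le c\epsilon^{m/2}$, and $t=nh\le(\epsilon+\delta)^{-1}$. The same bound holds for $\DKL(\operatorname{Law}(x_n^1)\|\pi_\star)$, again given the data.
\end{theorem}

\begin{proof}
Fix data in the event of Proposition~\ref{prop:sample}. Expectations refer to the initial particles. Write $t_*=nh$ for the final time. Take $r=\phi_\star+f$ from Lemma~\ref{lem:corrector} with $A=K$, and set
\[
\HH_l=\frac1M\DKL\bigl(\mathbb P_l\|(r_{lh}\pi)^{\otimes M}\bigr),\qquad\text{so that }\HH_0=0 .
\]

\emph{Kernel bounds.} By \eqref{multiplier}, $\|\Lambda K^\circ\|_{-s\to s}\le C$. Propositions~\ref{prop:inverse} and~\ref{prop:sample} give the same bound for $\Lambda\hat K$. Symmetry gives it for $\hat K\Lambda$, and interpolation gives
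\begin{equation}\label{half}
\|\Lambda^{1/2}\hat K\Lambda^{1/2}\|_{-s\to s}\le C .
\end{equation}
By \eqref{sob}, all derivatives of $\hat K(x,y)$ of total order at most two are bounded by $CB$. Also $F\ge1$ on $[0,1]$. Thus, for every signed measure $\nu$ of mass zero, \eqref{multiplier} and the same two propositions give
\begin{equation}\label{smoothdiss}
\langle\nu,\LL\hat K\nu\rangle\ge2\|S\nu\|^2-C(\epsilon+\delta)\|\nu\|_{(-s)}^2 .
\end{equation}

\emph{One step.} For $x\in\mathcal D^M$, let $\mu^x$ be its empirical measure. Put $U=\hat K(\mu^x-\beta\pi_N)$ and $v_i(x)=-\nabla U(x^i)$. The update is the map $\Phi$ with components $\exp_{x^i}(hv_i)$. We have $|v_i|\le CB$. The derivative $\nabla v$ is the sum of a block diagonal matrix with blocks $-\nabla^2U(x^i)$ and a matrix whose blocks are $\mathcal O(B/M)$. Its operator norm is therefore at most $CB$.

In frames transported along the geodesics, the Jacobi equation gives
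\[
D\Phi=I+h\nabla v+\mathcal O(h^2B^2)
\]
in operator norm. Since $hB\le c$, the map $\Phi$ is a local diffeomorphism of a closed connected manifold, hence a covering. It is homotopic to the identity, so it is a diffeomorphism. Moreover,
\[
\frac1M\log\operatorname{Jac}\Phi=-h\int\Delta U\,d\mu^x+\mathcal O(hB/M+h^2B^2).
\]
With $t=lh$ and $x\sim\mathbb P_l$, the change of variables formula reads
\[
\HH_{l+1}-\HH_l=-\frac1M\E\Bigl[\log\operatorname{Jac}\Phi+\sum_i\log\frac{(r_{t+h}p)(\Phi_i(x))}{(r_tp)(x^i)}\Bigr].
\]
The space-time derivatives of $\log(rp)$ are bounded, so Taylor expansion gives
\begin{equation}\label{step}
\frac{\HH_{l+1}-\HH_l}h\le\E\int\frac{\dive_\pi(r\nabla U)-\partial_tr}{r}\,d\mu^x+C\Bigl(\frac BM+hB^2\Bigr).
\end{equation}
For each $x$, the integrand has mean zero under $r\pi$. We may therefore replace $\mu^x$ by $\nu=\mu^x-r\pi$ as the integrating measure.

\emph{Decomposition.} Write $U=\hat K\nu+Kf+W$. Since $K\phi=0$,
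\[
W=\begin{cases}(\hat K-K)r,&\beta=0,\\ (\hat K-K)f-\hat K(\pi_N-\pi),&\beta=1.\end{cases}
\]
In both cases $\|\Lambda W\|_{(s)}\le C\delta$. The integrand in \eqref{step} equals
\[
-\LL\hat K\nu+\nabla\log r\cdot\nabla\hat K\nu+\xi,\qquad \xi=\frac{\dive_\pi(r\nabla W)-\mathcal R}r,
\]
and $\|\xi\|_{(s)}\le C(\delta+\epsilon^Je^{-t})$. The first term is controlled by \eqref{smoothdiss}. For the second, \eqref{half} and \eqref{interp} give
\begin{align*}
|\langle\nu,\nabla\log r\cdot\nabla\hat K\nu\rangle|&\le C\theta_t\|\nu\|_{(-s)}\|\Lambda^{-1/2}\nu\|_{(-s)}\\
&\le\theta_t\bigl(\eta\|\nu\|_{(-s)}^2+C_\eta\|\nu\|_{H^{-s}}^2\bigr).
\end{align*}
For the third, Young's inequality gives
\[
|\langle\nu,\xi\rangle|\le\eta\Bigl(\frac1{1+t_*}+e^{-t}\Bigr)\|\nu\|_{(-s)}^2+C_\eta\bigl((1+t_*)\delta^2+\epsilon^{2J}e^{-t}\bigr).
\]

\emph{Summation.} Take expectations and apply Lemma~\ref{lem:positive}. Choose $\eta$ and $c$ so small that the total coefficient of $\E\|S\nu\|^2$ is negative. We obtain
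\begin{align*}
\frac{\HH_{l+1}-\HH_l}h\le{}&C\Bigl(\epsilon+\delta+e^{-lh}+\frac1{1+t_*}\Bigr)\HH_l\\
&+C\Bigl((1+t_*)\delta^2+\epsilon^{2J}e^{-lh}+\frac BM+hB^2\Bigr).
\end{align*}
Since $(\epsilon+\delta)t_*\le1$, the coefficients of $\HH_l$, multiplied by $h$, have a bounded sum over $l<n$. The discrete Gr\"onwall inequality gives
\[
\HH_n\le C\bigl(\epsilon^{2J}+(1+t_*)^2\delta^2+t_*B/M+t_*hB^2\bigr).
\]
Apply \eqref{triangle} on $\mathcal D^M$ and use $\chi^2(r_{t_*}\|\phi_\star)\le Ce^{-4t_*}$. This proves \eqref{main}. The marginal bound follows from exchangeability and superadditivity of entropy relative to a product measure.
\end{proof}

For $\beta=0$, \eqref{triangle} shows that replacing $\pi_\star$ by $\pi$ adds a term $C\epsilon^2$ to \eqref{main}. For $\beta=1$ there is no such term, so the bandwidth can shrink very slowly.

\begin{corollary}\label{cor:rate}
Let $\beta=1$ and $\eta\in(0,1)$, with $\rho_0$ and $\alpha$ as above. Choose $\epsilon=N^{-\eta/(m+3)}$, $M\ge N$, $h=1/N$, and $n=\lceil\frac14N\log N\rceil$. For all large $N$, with probability at least $1-1/N$,
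\[
\DKL(\operatorname{Law}(x_n^1)\|\pi)\le\frac1M\DKL(\mathbb P_n\|\pi^{\otimes M})\le C_\eta N^{-1+\eta}.
\]
\end{corollary}

\begin{proof}
Take $J\ge(m+3)/(2\eta)$. The conditions of Theorem~\ref{thm:particle} hold for large $N$. The first two terms in \eqref{main} are at most $1/N$. The others are $\mathcal O(N^{-1}\epsilon^{-m-2}\log^3N)=\mathcal O(N^{-1+\eta})$.
\end{proof}

The usual two-point argument shows that no method has a worst-case rate better than $1/N$. Fix a smooth mean-zero $g\ne0$. The targets $(1\pm cN^{-1/2}g)\pi$ are at total variation distance of order $N^{-1/2}$, while for small $c$ their $N$-fold products are at distance at most $1/2$. By Pinsker's inequality, any estimator has KL error at least $c'/N$ with probability at least $1/4$ under one of them.

\section{Related work}

The entropy computation for exact LAWGD, and bounds that forget the initial distribution, are due to \citet{Chewi}. Apart from \citet{LM}, the closest work is \citet{Xu}, who learn a truncated inverse generator by Koopman methods. They obtain exponential KL decay to a floor, and a discrete-time version for infinitely many particles. They assume a uniform spectral tail bound on the evolving density and an operator error bound along the flow. Our hypotheses concern only the manifold, the target, the initial density, and the algorithm's parameters.

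Centering turns DMPS into a maximum mean discrepancy flow \citep{Arbel} for the learned kernel. For the exact Coulomb kernel, \citet{BV} and \citet{Chizat} prove exponential convergence. Lemma~\ref{lem:exact} is a weighted analogue of their estimates and uses the logarithmic argument of \citet{BKM}. \citet{LG} prove uniform-in-time Wasserstein bounds for Coulomb particles on the torus with a known target. Their total variation bound for particle marginals requires positive noise. Theorem~\ref{thm:particle} treats noiseless particles and a learned kernel in KL divergence, on a finite horizon long enough to reach the statistical error. The use of joint relative entropy follows \citet{JW} and, for deterministic samplers, \citet{BBG}. The martingale decomposition in Lemma~\ref{lem:positive} is from \citet{Wang}.

Comparison with the heat semigroup is a standard route to spectral convergence of graph Laplacians \citep{WR,CW,Wahl}. Treating the kernel matrix as an operator on functions goes back at least to \citet{vLBB}. First-order bias in the invariant density of a Markov-normalized diffusion map is computed in \citet{Bias}. Proposition~\ref{prop:inverse}(iii) concerns the averaged, non-Markov kernel of DMPS, whose top eigenfunction determines the limit of the nonlinear flow.

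\section{Conclusion}

For smooth nonuniform targets on closed manifolds, the population bias of DMPS has exact order $\epsilon^2$, and centering removes it. With a ridge in the kernel extension, the centered particle algorithm attains a nearly parametric KL rate. The constants are not explicit and depend on derivatives of the target. The particle result also assumes that steps can be taken along the manifold. Boundaries, unconstrained steps in the ambient space, and the unregularized case $\alpha=0$ are not covered.

\appendix

\section{Spectral properties of the kernel}\label{app:spec}

\subsection{Proof of Proposition~\ref{prop:heat}}

\emph{Expansion on smooth functions.} The Gaussian expansion of \citet{CL} states that, for a smooth function $\omega$ determined by $\mathcal D$,
\[
\int k_\epsilon(\cdot,y)f(y)\,d\mathrm{vol}(y)=\bigl(I+\tfrac\epsilon2(\Delta+\omega)+\Oi(\epsilon^2)\bigr)f .
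\]
To obtain it with all derivatives, cut off near the diagonal and substitute $y=\exp_x(\tau v)$ in a local orthonormal frame, with $\tau=\sqrt\epsilon$. The integrand is smooth in $(x,\tau)$. Each derivative is bounded by a Gaussian in $v$ times a $C^k$ norm of $f$. The integral is even in $\tau$, so Taylor's theorem gives the stated remainder.

Apply this first to $p$ and then to $pq^{-1/2}f$. We find $q=p+\frac\epsilon2(\Delta+\omega)p+\Oi(\epsilon^2)$ and
\begin{equation}\label{expand}
Q=b-\tfrac\epsilon2\LL+\Oi(\epsilon^2),\qquad b=1+\epsilon b_1+\Oi(\epsilon^2).
\end{equation}
Here $b$ acts by multiplication. The terms containing $\omega$ cancel, leaving
\[
b_1=\frac12\Bigl(\frac{\Delta\sqrt p}{\sqrt p}-\frac{\Delta p}p\Bigr)=\frac{2\Delta V-3|\nabla V|^2}8 .
\]
Hence $T=\frac12(b^{-1}Q+Qb^{-1})=I-\frac\epsilon2\LL+\Oi(\epsilon^2)$. This proves the claim about $L$ and shows that $T-S=\Oi(\epsilon^2)$.

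\emph{Comparison of kernels.} Call a family of kernels $A$ \emph{localized} if, for all nonnegative integers $a,a',n$,
\[
|\nabla_x^a\nabla_y^{a'}A(x,y)|\le C_{a,a',n}\,\epsilon^{-(m+a+a')/2}\bigl(1+|x-y|/\sqrt\epsilon\bigr)^{-n}.
\]
Applying $I+\epsilon\LL$ in either variable preserves this property. Schur's test therefore gives $\|A\|_{\sigma\to\sigma'}\le C$ for all $\sigma,\sigma'$. Multiplying a localized kernel by a fixed smooth function that vanishes to order $j$ on the diagonal produces $\epsilon^{j/2}$ times a localized kernel.

The function $\sqrt{p(x)p(y)}\,S(x,y)$ is the heat kernel of $-\Delta+\Delta\sqrt p/\sqrt p$ at time $\epsilon/2$. Let $d_{\mathcal D}$ denote geodesic distance. By \citet[Theorem 2.30]{BGV}, this kernel has the asymptotic expansion
\[
c_\epsilon e^{-d_{\mathcal D}(x,y)^2/(2\epsilon)}\sum_{i\ge0}\epsilon^iu_i(x,y).
\]
The $u_i$ are smooth and supported near the diagonal, and $u_0=1+\mathcal O(d_{\mathcal D}^2)$. With enough terms, the remainder is smaller than any prescribed power of $\epsilon$ in any prescribed $C^k$ norm.

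Near the diagonal, $\varrho=d_{\mathcal D}^2-|x-y|^2$ is smooth and nonnegative. It vanishes to fourth order because the acceleration of a geodesic is normal to $\mathcal D$. Also,
\[
e^{-|x-y|^2/(2\epsilon)}-e^{-d_{\mathcal D}^2/(2\epsilon)}=\frac\varrho{2\epsilon}\int_0^1e^{-(|x-y|^2+\tau\varrho)/(2\epsilon)}\,d\tau .
\]
Thus $S(x,y)$ differs from $k_\epsilon(x,y)/\sqrt{p(x)p(y)}$ by $\epsilon$ times a localized kernel. The expansions of $q$ and $b$ show the same for $P$. So $(T-S)/\epsilon$ is localized, which proves the first norm bound. We also obtain $S(x,y)\ge cB$ when $d_{\mathcal D}(x,y)\le2\sqrt\epsilon$.

\emph{The second norm bound.} Let $R=(I+\epsilon\LL)^j(T-S)$ for an integer $j\ge\max(0,\sigma'/2)$. Then $R=\Oi(\epsilon^2)$ and $R/\epsilon$ is localized. Let $\iota:\mathcal D\to\mathbb R^d$ be the inclusion, and set
\[
E_f(x,y)=f(y)-f(x)-\nabla f(x)\cdot(y-x).
\]
Then
\[
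Rf(x)=f(x)R1(x)+\nabla f(x)\cdot\bigl(R\iota(x)-xR1(x)\bigr)+\int R(x,y)E_f(x,y)\,d\pi(y).
\]
The first two terms have norm at most $C\epsilon^2\|f\|_{H^1}$. For a unit tangent vector $v$ at $x$,
\[
|E_f(x,\exp_x\tau v)|\le C\tau^2|\nabla f(x)|+\tau\int_0^\tau|\nabla^2f|(\exp_xuv)\,du .
\]
The geodesic flow preserves Liouville measure. The right side therefore has $L^2$ norm at most $C\tau^2\|f\|_{H^2}$ on the unit tangent bundle. Now use Cauchy--Schwarz, polar coordinates, and $|x-y|\asymp d_{\mathcal D}(x,y)$. The squared norm of the third term is at most
\[
C\epsilon^2\|f\|_{H^2}^2\int_0^\infty B\bigl(1+\tau/\sqrt\epsilon\bigr)^{-m-5}\tau^{m+3}\,d\tau\le C\epsilon^4\|f\|_{H^2}^2 .
\]
Hence $\|(T-S)f\|_{(\sigma')}\le C\epsilon^2\|\Lambda f\|$.

On the spectral subspace $\epsilon\LL\le1$ we have $\|\Lambda f\|\le C\|\Lambda f\|_{(\sigma)}$, which gives the claim there. On its complement we have $\|f\|_{(\sigma)}\le\epsilon\|\Lambda f\|_{(\sigma)}$, and the first norm bound applies. \qed

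\subsection{Proof of Proposition~\ref{prop:inverse}}

\emph{Part (i).} Let $\ell_1$ be the spectral gap of $\LL$. Put $\gamma=\ell_1/8$ and $\Gamma=\{|z|=\gamma\}\cup(-\infty,-\gamma]$. For small $\epsilon$, every eigenvalue $\ell$ of $\LL$ and every $z\in\Gamma$ satisfy
\[
\Bigl|\frac{1-e^{-\epsilon\ell/2}}\epsilon-z\Bigr|\ge c\,\frac{1+\ell}{1+\epsilon\ell}\ge c .
\]
Consequently,
\begin{equation}\label{resolvent}
\|(L^\circ-z)^{-1}\|_{\sigma\to\sigma}+\|\Lambda(L^\circ-z)^{-1}\|_{\sigma+2\to\sigma}\le C .
\end{equation}
Write $L-z=(I-E_z)(L^\circ-z)$, where $E_z=\epsilon^{-1}(T-S)(L^\circ-z)^{-1}$. Proposition~\ref{prop:heat} gives $\|E_z\|_{\sigma\to\sigma'}\le C\epsilon$ for all $\sigma,\sigma'$. Thus $I-E_z$ is invertible on $L^2$ for small $\epsilon$, and
\[
(L-z)^{-1}-(L^\circ-z)^{-1}=(L^\circ-z)^{-1}\bigl(E_z+E_z(I-E_z)^{-1}E_z\bigr).
\]
It follows that \eqref{resolvent} also holds for $L$, and that
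\begin{equation}\label{resdiff}
\bigl\|\Lambda\bigl((L-z)^{-1}-(L^\circ-z)^{-1}\bigr)\bigr\|_{\sigma\to\sigma'}\le C\epsilon .
\end{equation}

Let $\operatorname{av}$ denote the average over the circle $|z|=\gamma$. The spectral projection of $L$ for the enclosed disc is $\Pi=-\operatorname{av}z(L-z)^{-1}$. It is within $C\epsilon$ of the projection onto constants, so it has rank one. Since $\Gamma$ contains no spectrum, the enclosed eigenvalue is the smallest, and the rest of the spectrum exceeds $\gamma$.

For a scalar $u$, the average $\operatorname{av}(u-z)^{-1}$ is $1/u$ outside the circle and zero inside. Hence $G=\operatorname{av}(L-z)^{-1}$, and \eqref{resdiff} proves (i) for $G$.

We have $\|F(T)\|_{0\to0}\le1/\alpha$ and $\alpha F(T)=I-(1-\alpha)TF(T)T$. So $F(T)$ is uniformly bounded in each rescaled norm. Moreover,
\[
F(T)T^2-F(S)S^2=\alpha F(T)(T^2-S^2)F(S)
\]
has norm $\mathcal O(\epsilon)$ between any two such norms. This proves (i) for $K$.

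\emph{Part (ii).} Suppose $A=A_0+E$, where $E=\Oi(\epsilon)$ and $A_0^{-1}=\Oi(1)$. Suppose also that $A^{-1}$ is uniformly bounded in each rescaled norm. Its norm on $H^k$ is then at most $C\epsilon^{-k/2}$. In the identity
\[
A^{-1}=A_0^{-1}\sum_{j<n}(-EA_0^{-1})^j+A^{-1}(-EA_0^{-1})^n,
\]
take $n\ge1+k/2$. This shows that $A^{-1}=A_0^{-1}+\Oi(\epsilon)$.

Apply this to $A=L-z$, uniformly on the circle, and to $A=\alpha+(1-\alpha)T^2$. We obtain $G=2\LL^{-1}+\Oi(\epsilon)$, $\Pi1=1+\Oi(\epsilon)$, and $F(T)=I+\Oi(\epsilon)$. These imply (ii).

\emph{Part (iii).} Since $(Q-b)1=0$, the expansion \eqref{expand} gives
\[
T1=1+\tfrac12(Q-b)(b^{-1}-1)=1+\tfrac{\epsilon^2}4\LL b_1+\Oi(\epsilon^3).
\]
Thus $L(1+\epsilon b_1/2)=\Oi(\epsilon^2)$. Since $L\ge\gamma$ on $\phi^\perp$, the function $1+\epsilon b_1/2$ is within $C\epsilon^2$ of a multiple of $\phi$ in $L^2$. Normalizing gives
\[
\phi=1+\tfrac\epsilon2\Bigl(b_1-\int b_1\,d\pi\Bigr)+\mathcal O(\epsilon^2)\quad\text{in }L^2 .
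\]
Together with $\|\phi-1\|_\infty\le C\epsilon$, this yields
\[
\DKL(\pi_\epsilon\|\pi)=\tfrac12\|\phi-1\|^2+\mathcal O(\epsilon^3)=\tfrac{\epsilon^2}8\operatorname{Var}_\pi(b_1)+\mathcal O(\epsilon^3).
\]
If $b_1$ is constant, evaluating it at a maximum and a minimum of $V$ shows that it is zero. Integrating against volume then gives $\nabla V=0$. The converse is immediate. \qed

\section{Finite sample estimates}\label{app:sample}

We prove Proposition~\ref{prop:sample}. We use Bernstein's inequality in a Hilbert space \citep{Pinelis}. For $N$ i.i.d.\ vectors with norm at most $a$ and second moment at most $v$, the sample mean is within $C(\sqrt{vu/N}+au/N)$ of the mean with probability at least $1-2e^{-u}$.

\emph{Concentration.} Partition $\mathcal D$ into measurable sets $\mathcal A_j\subset\mathcal B_j$. By \eqref{local}, the functional $f\mapsto\mathbf 1_{\mathcal A_j}(z^i)f(z^i)$ has norm at most $C$ in the dual of $[\cdot]_j$, and second moment at most $C/B$. Note that $B\log N/N=(\epsilon\delta)^2$. For small $\epsilon,\delta$ there are at most $N/2$ balls. Take $u=3\log N$ and a union bound. With probability at least $1-1/N$, every $f\in H^s$ satisfies
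\begin{equation}\label{conc}
\Bigl|\int f\,d(\pi_N-\pi)\Bigr|\le\frac{C\epsilon\delta}B\sum_j[f]_j .
\end{equation}
The rest of the proof is deterministic on this event. Applying \eqref{conc} to a product and using \eqref{local} gives
\begin{equation}\label{mult}
\|f(\pi_N-\pi)\|_{(-s)}\le C\epsilon\delta\|f\|_{(s)} .
\end{equation}
The choice $f=1$ is the first estimate of the proposition.

\emph{Normalization.} If $A$ is localized, \eqref{conc} gives
\[
|\nabla^aA(\pi_N-\pi)|\le C_a\epsilon\delta\,\epsilon^{-a/2}\qquad\text{for every }a .
\]
In particular $\hat q-q$ obeys these bounds. Hence $\hat q\ge c$, and $(\hat Q-Q)/(\epsilon\delta)$ is localized. Next,
\[
\hat b-b=\hat Q(\pi_N-\pi)+(\hat Q-Q)\pi
\]
obeys the same bounds, so $(\hat P-P)/(\epsilon\delta)$ is localized. Define $\hat Tf=\hat P(f\pi_N)$. With \eqref{mult} we obtain
\begin{equation}\label{That}
\|\hat P-T\|_{-s\to s+2}+\|\hat T-T\|_{s+2\to s+2}\le C\epsilon\delta .
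\end{equation}

\emph{Inversion.} Work in the norm $\|\cdot\|_{(s+2)}$. The operator $\hat L=(I-\hat T)/\epsilon$ is within $C\delta$ of $L$. A Neumann series shows that $(\hat L-z)^{-1}$ exists and is uniformly bounded for $z\in\Gamma$. The spectral projection for the disc is within $C\delta$ of $\Pi$, so it has rank one. Put $\hat G=\operatorname{av}(\hat L-z)^{-1}$. The identity
\[
(\hat L-z)^{-1}-(L-z)^{-1}=(L-z)^{-1}(L-\hat L)(\hat L-z)^{-1}
\]
and \eqref{resolvent} for $L$ give $\|\Lambda(\hat G-G)\|_{s+2\to s}\le C\delta$. Similarly, $F(\hat T)$ exists and is within $C\epsilon\delta$ of $F(T)$.

The function $\psi_i$ restricts to $\hat\lambda_ie_i$ on the data, so $\hat T\psi_i=\hat\lambda_i\psi_i$. The $\psi_i$ with $\hat\lambda_i\ne0$ are linearly independent. Conversely, an eigenfunction of $\hat T$ with nonzero eigenvalue restricts to an eigenvector of the matrix. Thus exactly one of the numbers $(1-\hat\lambda_i)/\epsilon$ lies in the disc, and none lies in $\Gamma$. It must be the one with $i=0$, so $\hat\lambda_1<1-\gamma\epsilon$.

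By symmetry of $\hat P$, we have $\hat T\hat P\nu=\sum_i\langle\nu,\psi_i\rangle\psi_i$. Comparing with \eqref{Khat} gives $\hat K=\hat GF(\hat T)\hat T\hat P$. Therefore
\[
\Lambda(\hat K-K)=\Lambda(\hat G-G)F(\hat T)\hat T\hat P+\Lambda G\bigl(F(\hat T)\hat T\hat P-F(T)T^2\bigr).
\]
By \eqref{That} and $\|\Lambda G\|_{s+2\to s}\le C$, both terms are $\mathcal O(\delta)$ in $\|\cdot\|_{-s\to s}$. \qed

\section{Existence and regularity}\label{app:reg}

In the energy estimates below we use the equivalent $H^k$ norm $(\sum_{a\le k}\|\nabla^af\|^2)^{1/2}$.

\subsection{Proof of Lemma~\ref{lem:exact}}

The function $f=\bar\rho-1$ solves
\[
\partial_tf=\nabla\bar U\cdot\nabla f-2f-2f^2,\qquad \|\bar U\|_{H^{k+2}}\le C\|f\|_{H^k}.
\]
Fix an integer $k>m/2+1$. Differentiate up to $k$ times and integrate the top-order transport term by parts. The Moser product inequality, applied to $\nabla^2\bar U$ and $f$, gives
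\begin{equation}\label{energy}
\frac d{dt}\|f\|_{H^k}\le\bigl(-2+C\|f\|_\infty+C\|\bar U\|_{C^2}\bigr)\|f\|_{H^k}.
\end{equation}
The usual mollifier construction gives a local smooth solution, which continues while this norm is finite \citep[Chapters 16--17]{Taylor}.

Along $\dot x=-\nabla\bar U$, the density obeys the logistic equation $\frac d{dt}\bar\rho=2\bar\rho(1-\bar\rho)$. This gives the pointwise bounds and $\|f_t\|_\infty\le Ce^{-2t}$.

Since $\nabla^2\LL^{-1}$ is a pseudodifferential operator of order zero, the logarithmic estimate of \citet[Chapter 13, Section 8]{Taylor} gives
\[
\|\bar U\|_{C^2}\le C\|f\|_\infty\log\bigl(e+\|f\|_{H^k}/\|f\|_\infty\bigr).
\]
The right side increases with $\|f\|_\infty$. By \eqref{energy}, the function $Y=e+e^{2t}\|f_t\|_{H^k}$ therefore satisfies $Y'\le Ce^{-2t}Y\log Y$, and so it is bounded. This holds for every large $k$. Time derivatives are estimated from the equation. \qed

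\subsection{Proof of Lemma~\ref{lem:corrector}}

Let $\mathcal C_j$ consist of families of functions on $[0,1/\epsilon]\times\mathcal D$ which, together with each space-time derivative, are $\mathcal O(\epsilon^j(1+t)^je^{-2t})$. Since $\epsilon(1+t)\le2$, we have $\mathcal C_{j+1}\subset\mathcal C_j$. Define
\[
\mathcal N(f)=\partial_tf-\dive_\pi\bigl((\phi_\star+f)\nabla Af\bigr),\qquad f^0=\bar\rho-1 .
\]
Lemma~\ref{lem:exact} and Proposition~\ref{prop:inverse}(ii) give $f^0\in\mathcal C_0$ and $\mathcal N(f^0)\in\epsilon\,\mathcal C_0$.

Suppose $f^j$ has mean zero, $f^j-f^0\in\mathcal C_1$, and $\mathcal N(f^j)\in\epsilon\,\mathcal C_j$. Solve the linear equation
\[
\partial_tg-\dive_\pi(g\nabla\bar U)-2\dive_\pi(\bar\rho\nabla\LL^{-1}g)=-\mathcal N(f^j).
\]
Take initial value $1-\phi_\star$ if $j=0$, and zero otherwise. This is a transport equation with a perturbation that is bounded on every $H^k$. It has a smooth solution of mean zero. We have
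\[
2\dive_\pi(\bar\rho\nabla\LL^{-1}g)=-2g+2\dive_\pi(f^0\nabla\LL^{-1}g),
\]
so Lemma~\ref{lem:exact} gives
\[
\frac d{dt}\|g\|_{H^k}\le(-2+Ce^{-2t})\|g\|_{H^k}+\|\mathcal N(f^j)\|_{H^k}.
\]
Gr\"onwall's inequality and the equation show that $g\in\mathcal C_{j+1}$. For $f^{j+1}=f^j+g$, direct substitution gives
\begin{align*}
\mathcal N(f^{j+1})=-\dive_\pi\bigl(&g\nabla(Af^{j+1}-\bar U)+(\phi_\star+f^j-\bar\rho)\nabla Ag\\
&+\bar\rho\nabla(A-2\LL^{-1})g\bigr).
\end{align*}
Each term contains $g$ and a factor that is $\Oi(\epsilon)$ uniformly in time, along with its time derivatives. Thus $\mathcal N(f^{j+1})\in\epsilon\,\mathcal C_{j+1}$.

Take $f=f^J$. Then $r_0=\rho_0$, $f\in\mathcal C_0$, and $r=\bar\rho+\Oi(\epsilon)$. The residual bound follows from $(1+t)^Je^{-2t}\le Ce^{-t}$. \qed

\subsection{Existence in Theorem~\ref{thm:pop}}

Here $\epsilon$ is fixed and constants may depend on it. The spectral theorem gives
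\[
G=\epsilon I+A,\qquad A=-\epsilon\Pi+\epsilon T(I-\Pi)+TGT,
\]
and $A$ has a smooth kernel. Thus \eqref{flow} is a porous medium equation with drift,
\[
\partial_t\rho=\dive_\pi\bigl(\epsilon\rho\nabla\rho+\rho X[\rho]\bigr),\qquad X[\rho]=\nabla(A\rho-G\phi_\star).
\]
Every $C^k$ norm of $X[\rho]$ is bounded uniformly over probability densities, and $X$ is continuous from $L^1$ to $C^k$.

First let $\rho_0$ be smooth and positive. On a bounded time interval, freeze the argument of $X$ at a H\"older continuous curve of densities. The maximum principle confines the solution to $[e^{-Ct}\min\rho_0,\,e^{Ct}\max\rho_0]$, where the equation is uniformly parabolic. Quasilinear parabolic theory gives a unique classical solution, with a H\"older bound independent of the frozen curve \citep[Chapter V]{LSU}. Schauder's fixed point theorem then gives a smooth positive solution of \eqref{flow}, which extends to all times.

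For bounded $\rho_0$, approximate it in $L^2$ by uniformly bounded smooth positive densities. On bounded time intervals the corresponding solutions are uniformly bounded. By \eqref{diss} they are bounded in $L^2_tH^1_x$, and their time derivatives are bounded in $L^2_tH^{-1}_x$. The Aubin--Lions lemma gives a subsequence converging strongly in $L^2_{t,x}$ and $C_tH^{-1}_x$, and weakly in $L^2_tH^1_x$. This suffices to pass to the limit in the equation and the initial condition. \qed

\end{document}
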